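# When Does an Unlabelled Ghost Sample Give Every Classification Algorithm an Asymptotically Tight Bound?

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm-dependent generalisation bound should track the error of the classifier that was actually learned. We determine when this is possible for every deterministic learning algorithm, assuming that there are finitely many labels and that the bound sees $m$ unlabelled inputs besides the $m$ training examples. No labels are held out. We describe a distribution by its *profile*, the law of its conditional label probabilities, and require validity on a closed set of profiles, which may be the set of all profiles. We prove a necessary and sufficient condition for such bounds to be asymptotically tight, uniformly over the distributions with a given profile. The only obstruction is a *sieve*: a way of ruling out labels that removes the same probability at every input and preserves the odds of the remaining labels. For two classes, distribution-free bounds can be tight exactly when the classes are unbalanced, and a known positive lower bound on the Bayes error removes this exception. The proof rests on a structure theorem for jumps of Bayesian learning curves. Our positive result is an existence theorem: the procedure is randomised and inefficient, and we give no rate of convergence for it.

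## 1. Introduction

The key theorem of Vapnik and Chervonenkis (1991) gives an exact condition for the consistency of empirical risk minimisation. It says little about other algorithms. Herbrich and Williamson (2002), building on Shawe-Taylor et al. (1998), therefore proposed bounds that depend on the algorithm and on the observed sample. Their framework counts the hypotheses that the algorithm can reach by permuting a double sample. It includes VC bounds and the compression bounds of Littlestone and Warmuth (1986). The aim was to remove the pessimism of uniform bounds, and they closed by asking whether the remaining union bound could be avoided.

How far can this programme go? Stable algorithms admit accurate error estimates (Devroye and Wagner, 1979; Kearns and Ron, 1999; Bousquet and Elisseeff, 2002). On the other hand, Gastpar et al. (2024a,b) exhibit algorithms for which no bound is uniformly tight, even when the input distribution is known. They also observe that, for a given algorithm and prior, estimability amounts to a small posterior variance of the error. That observation does not identify the learning problems for which the variance must be small.

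In this paper we identify those problems. There are finitely many labels, and we allow the bound to see the inputs, but not the labels, of a ghost sample. Our main results (Section 4) divide the profiles into two explicit sets. Away from the first set, every deterministic algorithm has a valid confidence interval whose length tends to zero uniformly. For each profile in the first set, some algorithm has no uniformly tight upper bound. The dividing line comes from a theorem on Bayesian learning curves (Section 5), and we compute it in several cases (Section 6).

Unlabelled data has been used for certification before. Garg et al. (2021) bound the error of certain algorithms after adding randomly labelled inputs to their training sample, whereas we leave the learned classifier unchanged. Talwar (2026) studies evaluation with additional unlabelled access, and Feldman et al. (2026) study the estimation of probabilities of data-dependent events. To our knowledge, the characterisation below is new.

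### 1.1 Notation and Background

We write $[n]=\{1,\dots,n\}$. The label set is $\mathcal Y=[q]$ with $q\ge2$, and $\Delta$ is the simplex of probability vectors on $\mathcal Y$. Logarithms are natural. Pinsker's inequality reads $\|p-p'\|_1\le\sqrt{2\,\mathrm{KL}(p\|p')}$.

Fix a finite set $\mathcal T$. The probability measures on $\mathcal T\times\Delta$ form a compact space $\mathcal M$ under weak convergence. We fix a metric $D$ for it, and use the sum metric on pairs. The distance to the empty set is infinite.

We use two standard facts.

1. **Sampling.** There is a sequence $r_m\to0$ with the following property. Draw at least $m/2$ points, either iid from $\mu\in\mathcal M$ or without replacement from a population with empirical law $\mu$. Then their empirical law is within $r_m$ of $\mu$ with probability at least $1-r_m$. This follows from Chebyshev's inequality on a fine partition of $\mathcal T\times\Delta$.
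2. **Minimax.** Suppose a player with bounded loss has finitely many pure strategies. Then the least worst-case risk of a randomised strategy is attained, and equals the supremum of the Bayes risk over finitely supported priors.

## 2. The Learning Model

The training sample $\boldsymbol z=((X_1,Y_1),\dots,(X_m,Y_m))$ is drawn iid from a distribution $P$ on $\mathcal X\times\mathcal Y$. A learning algorithm $\mathcal A$ maps it deterministically to a function $\mathcal A(\boldsymbol z):\mathcal X\to\mathcal Y$. We assume only that $(\boldsymbol z,x)\mapsto\mathcal A(\boldsymbol z)(x)$ is measurable. For a loss $l:\mathcal Y\times\mathcal Y\to[0,1]$, the *generalisation error* is the random variable

$$G:=\mathbf E_{(X,Y)\sim P}\big[l(\mathcal A(\boldsymbol z)(X),Y)\big].$$

We allow a known measurable *attribute* $t:\mathcal X\to\mathcal T$, such as a group membership or the output of a fixed classifier. Its values of positive probability are called *strata*. The attribute may be constant, which is the case described in the abstract.

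**Definition 1 (Profile and model)** *Let $\eta(x):=P(Y=\cdot\mid X=x)\in\Delta$. The* profile *$\mu_P\in\mathcal M$ of $P$ is the law of $(t(X),\eta(X))$. A* model *is a nonempty closed set $\Lambda\subseteq\mathcal M$.*

A model can constrain the class frequencies, the Bayes error or the distribution of the noise. It imposes no smoothness or low complexity on the function $\eta$. The model $\Lambda=\mathcal M$ is the distribution-free case.

**Definition 2 (Intervals and bounds)** *An* error interval *$I$, or an* error bound *$b$, is a possibly randomised function of $\boldsymbol z$ and of $m$ further independent inputs $X_{m+1},\dots,X_{2m}$. It may depend on $\mathcal A$ and $l$. A bound is* valid on $\Lambda$ at level $\delta$ *if $\mathbf P(G\le b)\ge1-\delta$ whenever $\mu_P\in\Lambda$.*

## 3. How a Bound Can Be Forced to Be Loose

We first motivate the obstruction informally. Suppose that an algorithm searches $2^m$ random binary hypotheses for one that fits the sample. A fit may occur because that hypothesis is correct, or because the labels are fair coin flips. The two explanations have comparable likelihood and imply different errors. This is the mechanism behind the examples of Gastpar et al. (2024a,b).

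The example needs the likelihood ratio of a fitting hypothesis to be of order $2^m$. Here every example contributes exactly a factor of two. If the contributions varied, the log-likelihood ratio would fluctuate by order $\sqrt m$ and would rarely land in the critical window. In information theory the variance of these contributions is called dispersion (Polyanskiy et al., 2010). The next definition describes the case of zero dispersion.

**Definition 3 (Coarsening, sieve and exposure)** *Let $\gamma,\mu\in\mathcal M$. The couplings below satisfy $(t,g)\sim\gamma$ and $(t,\eta)\sim\mu$.*

1. *We call $\gamma$ a* coarsening *of $\mu$, written $\gamma\preceq\mu$, if some coupling $(t,g,\eta)$ satisfies $\mathbf E[\eta\mid t,g]=g$.*
2. *We say that $\mu$* sieves *$\gamma$, written $\gamma\lhd\mu$, if there are a constant $c\in(0,1)$ and a coupling $(t,g,g',\eta)$, with $g'\in\Delta$, such that almost surely*
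$$\mathbf E[\eta\mid t,g,g']=g',\qquad \mathbf E[g'\mid t,g]=g,\qquad g'(y)\in\{0,\;g(y)/c\}\ \text{ for all }y. \tag{1}$$
3. *The* exposed set *of a model $\Lambda$ is*
$$\mathcal E(\Lambda):=\{\mu_0\in\mathcal M\mid \gamma\preceq\mu_0\text{ and }\gamma\lhd\mu\text{ for some }\gamma\in\mathcal M,\ \mu\in\Lambda\}.$$

One should read $g$ as a prediction made before a discovery and $g'$ as the prediction after it. By (1), the discovery conditions $g$ on a set of labels whose probability $c$ is the same at every input. The name is unrelated to the statistical method of sieves.

**Lemma 4 (Properties of sieves)** *In (1), almost surely $\max_y g(y)\le\min(c,1-c)$. In particular $1/q\le c\le1-1/q$. For each $q$ only finitely many values of $c$ are possible. The relations $\preceq$ and $\lhd$ are closed subsets of $\mathcal M^2$, and $\mathcal E(\Lambda)$ is closed.*

## 4. A Key Theorem for Algorithm-Dependent Bounds

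The argument of Section 3 concerns one algorithm and one pair of explanations. Our first main theorem shows that no other algorithm, and no more elaborate family of explanations, produces a further obstruction.

**Theorem 5 (Tight intervals away from the exposed set)** *For every model $\Lambda$ there is a sequence $\varepsilon_m\to0$, independent of the input space, the algorithm and the loss, with the following property. For every algorithm, every loss and every $m$ there is an error interval $I$ such that, for all $P$ with $\mu_P\in\Lambda$,*

1. *$\mathbf P(G\in I)\ge1-\varepsilon_m$;*
2. *if $D(\mu_P,\mathcal E(\Lambda))\ge\varepsilon_m$, then $I$ has length at most $\varepsilon_m$ with probability at least $1-\varepsilon_m$.*

**Theorem 6 (No tight bounds on the exposed set)** *Let $\mathcal X=\mathcal T\times[0,1]$, with the first coordinate as attribute, and let $l$ be the zero-one loss. For every $\mu_0\in\mathcal E(\Lambda)$ there is an algorithm with the following property. For every $m$ and every bound $b$ valid on $\Lambda$ at level $1/4$, some $P$ with $\mu_P=\mu_0$ satisfies*

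$$\mathbf P\big(b\ge G+q^{-2}\big)\ge\tfrac1{10}.$$

*This remains true if $b$ is given the input distribution exactly.*

The distribution in Theorem 6 may depend on $m$. The two theorems therefore characterise *uniform* tightness.

**Corollary 7 (Key theorem)** *Let $\mathcal X$ be as in Theorem 6, let $\Lambda_0\subseteq\Lambda$ be models and let $0<\delta\le1/4$. The following are equivalent.*

1. *Every algorithm has, for every loss, bounds $b_m$ that are valid on $\Lambda$ at level $\delta$ for each $m$ and satisfy $b_m-G\to0$ in probability, uniformly over all $P$ with $\mu_P\in\Lambda_0$.*
2. *The same holds for the zero-one loss.*
3. *$\Lambda_0\cap\mathcal E(\Lambda)=\emptyset$.*

**Proof** The first statement implies the second, and Theorem 6 shows that the second implies the third. Under the third, the compact sets $\Lambda_0$ and $\mathcal E(\Lambda)$ are at positive distance. Take $b_m=1$ when $\varepsilon_m>\delta$, and the upper endpoint of $I$ otherwise. ∎

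The proofs of the two theorems are in Appendices A.4 and A.5. Like an algorithmic luckiness bound, the interval of Theorem 5 is computed from the hypotheses reachable by permuting the double sample. Since the ghost labels are unknown, we consider all labellings. The resulting table of predictions defines a finite game, and the interval comes from an optimal strategy for that game. No union bound over hypotheses is taken.

## 5. Jumps of Bayesian Learning Curves

The minimax theorem reduces the game to a question about an arbitrary prior.

A *finite problem* consists of $2m$ sites with fixed attributes and a finitely supported prior on assignments of a vector in $\Delta$ to each site. Given the assignment, the labels are drawn independently from these vectors. An independent uniform permutation $\sigma$ places site $\sigma(i)$ at position $i$. Write $(t_i,\eta_i,Y_i)$ for the attribute, vector and label at position $i$. Let $\widehat\mu$ be the empirical law of all $2m$ pairs $(t_i,\eta_i)$.

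For a set $A$ of positions, let $\mathcal F_A$ be generated by $\sigma$ and $(Y_j)_{j\in A}$. For $i\notin A$ define

$$p_{A,i}:=\mathbf P(Y_i=\cdot\mid\mathcal F_A),\qquad \lambda_{A,i}:=-\ln p_{A,i}(Y_i),\qquad H_{|A|}:=\mathbf E\lambda_{A,i}.$$

By symmetry the last expectation depends only on $|A|$. The sequence $H_s$ is the Bayesian learning curve (see Haussler et al., 1994). It takes values in $[0,\ln q]$ and is non-increasing, because

$$H_{|A|}-H_{|B|}=\mathbf E\,\mathrm{KL}(p_{B,i}\|p_{A,i})\qquad(A\subseteq B,\ i\notin B). \tag{2}$$

The curve may drop sharply at $m$. We enclose this possible drop between two long, nearly flat stretches. The choice of scales follows the pigeonhole argument of the strong regularity lemma (Alon et al., 2000).

Let $m$ be large, $k_0=\lceil\ln m\rceil$ and $k_{j+1}=3k_j^3$. The number of terms not exceeding $m/2$ is at least a constant times $\ln\ln m$. The intervals $[m-k_{j+1},m-k_j]$ and $[m+k_j,m+k_{j+1}]$ have disjoint interiors. Hence some $k=k_j$, with $L:=k^3\le m/6$, satisfies

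$$\omega:=(H_{m-L}-H_{m-k})+(H_{m+k}-H_{m+3L})\le\frac{C\ln q}{\ln\ln m}, \tag{3}$$

where $C$ is absolute. Fix such a $k$. For $i\in U:=\{m+k+1,\dots,2m\}$ put

$$g_i:=p_{[m-L],i},\qquad g'_i:=p_{[m+k],i},\qquad v_i:=\frac{g'_i(Y_i)}{g_i(Y_i)+g'_i(Y_i)},$$

and let $\bar v$ be the average of the $v_i$. The next theorem says that crossing the window multiplies the probability of nearly every unseen label by the same factor.

**Theorem 8 (Jumps have no dispersion)** *There is a constant $C_q$ such that, for all large $m$ and every finite problem,*

$$\mathbf E\,\frac1{|U|}\sum_{i\in U}(v_i-\bar v)^2\le\frac{C_q}{\sqrt{\ln\ln m}}.$$

The proof uses a reciprocity: the information that label $j$ gives about label $i$ equals the information that $i$ gives about $j$. If some kinds of example gained more from the jump, they would also contribute more to it. Sampling fluctuations in their number would then spread the jump over a long window. Wilson (2002) used related fluctuations to bound the width of the satisfiability threshold from below.

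Let $\widehat\gamma$ be the empirical law of $(t_i,g_i)_{i\in U}$, and measure the size of the jump by

$$J:=\frac1{|U|}\sum_{i\in U}\|g'_i-g_i\|_1.$$

Let $d_{\preceq}$ and $d_{\lhd}$ be the distances from the pair $(\widehat\gamma,\widehat\mu)$ to the relations $\preceq$ and $\lhd$.

**Theorem 9 (Jumps are sieves)** *Along every sequence of finite problems with $m\to\infty$,*

$$d_{\preceq}\to0\qquad\text{and}\qquad\min(J,d_{\lhd})\to0\qquad\text{in probability}.$$

The difference $H_m-H_{m+1}$ is the conditional mutual information between two unseen labels. The pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012) shows that it is small on average over the number of revealed labels. In the absence of sieves, no such averaging is needed.

**Corollary 10 (Pinning at a prescribed size)** *If $\mathcal E(\Lambda)=\emptyset$ and $D(\widehat\mu,\Lambda)\to0$ in probability, then $H_m-H_{m+1}\to0$.*

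**Proof** Since $\gamma\lhd\mu$ implies $\gamma\preceq\mu$, no member of $\Lambda$ sieves anything. Compactness and Theorem 9 give $J\to0$ in probability. Now $H_m-H_{m+1}\le H_{m-L}-H_{m+k}$, and the right side is the expected average difference between the entropies of $g_i$ and $g'_i$. Entropy is uniformly continuous on $\Delta$. ∎

## 6. Examples of Exposed Sets

### 6.1 Two Classes

If $q=2$, Lemma 4 forces $c=1/2$ and $g=(1/2,1/2)$. Then $g'$ is a point mass, so $\eta=g'$. Thus a profile sieves something exactly when it is noise-free and balanced in every stratum.

It follows that $\mathcal E(\mathcal M)$ consists exactly of the profiles that are balanced in every stratum. Any fixed imbalance permits distribution-free, asymptotically tight bounds for every algorithm.

### 6.2 Noise on an Unknown Region

For $0<\rho\le1/q$, let $\Lambda$ consist of the profiles with $\mathbf E\min_y\eta(y)\ge\rho$. In a sieve, $\eta$ vanishes outside the support of $g'$, which is a proper subset of $\mathcal Y$. Hence $\mathcal E(\Lambda)=\emptyset$.

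For two classes this model says only that the Bayes error is at least $\rho$. The labels may be deterministic on most of the input space, and the noisy region need not be known.

### 6.3 Majorities and Noise-Free Problems

By Lemma 4, an exposed profile has $P(Y=y\mid t)\le1/2$ for every label and stratum. A strict majority in one stratum therefore prevents exposure to every model.

For a noise-free profile $\mu_0\in\Lambda$ the converse holds. The vertices of the polytope $\{p\in\Delta\mid\max_yp(y)\le1/2\}$ are the uniform distributions on pairs of labels. If no stratum has a strict majority, choose a random vertex $g$ with conditional mean $P(Y=\cdot\mid t)$. Let $g'=\eta$ be the point mass on a uniformly chosen member of the pair. This is a sieve with $c=1/2$, so $\mu_0\in\mathcal E(\Lambda)$.

### 6.4 Three Classes

Let $q=3$ and fix $(t,g)$ in a sieve. The possible supports of $g'$ have equal $g$-probability, so none contains another. Each label of positive probability belongs to some of them and is absent from others.

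If $g$ has full support, they are therefore the three singletons, the three pairs, or one singleton and its complement. In the first two cases $g$ is uniform, with $c=1/3$ or $c=2/3$. In the last case, and when $g$ is supported on two labels, $\max_yg(y)=c=1/2$.

Since $c$ is constant, $\mu_0\in\mathcal E(\mathcal M)$ if and only if

- the three classes are equiprobable in every stratum, or
- $\mu_0$ has a coarsening with $\max_yg(y)=1/2$ almost surely.

Neither majorities nor the Bayes error alone determine the answer. Suppose that all conditional label probabilities are below $1/2$ and that the classes are not equiprobable. Then the profile is not exposed, although no classifier has accuracy $1/2$. In contrast, let $\eta$ be uniform on a uniformly random pair, independently of $t$. This profile has Bayes error $1/2$ and is exposed in every model that contains it.

### 6.5 The Ghost Inputs Cannot Be Omitted

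The following example is in the spirit of Gastpar et al. (2024a). Let $\mathcal X=\mathbb F^2$ for a finite field with $|\mathbb F|\ge10m^2$, and let the label be constant. This profile is never exposed. The algorithm interpolates the training inputs by a polynomial of degree less than $m$ and predicts wrongly exactly on its graph.

Compare the uniform input distribution with the uniform distribution on the graph of a random polynomial of degree less than $m$. With probability at least $0.95$ the first coordinates are distinct. On this event the two training samples have the same law, while the errors are $1/|\mathbb F|$ and $1$. A bound valid at level $1/4$ that sees only the training sample is thus at least $1$ with probability at least $0.7$ under the uniform distribution.

## 7. Conclusions

For finitely many labels and an unlabelled ghost sample, we have characterised the profiles on which every deterministic algorithm has a uniformly and asymptotically tight bound. The condition involves neither a hypothesis space nor a stability parameter. It asks only whether the model permits the sample to be explained through a sieve.

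The rate in Theorem 8 is slow, and Theorem 5 uses compactness in addition. We do not know the optimal rates, or whether the game can be replaced by an efficient procedure for every model. Infinite label sets also remain open.

## Appendix A. Proofs

### A.1 Proof of Lemma 4

Let $S$ be the support of $g'$. Summing the last condition of (1) over $y$, and then using the second condition, gives

$$g(S)=c,\qquad \mathbf P(y\in S\mid t,g)=c\quad\text{whenever }g(y)>0. \tag{4}$$

Each such $y$ lies inside $S$ with positive probability and outside $S$ with positive probability. Hence $g(y)\le\min(c,1-c)$. Since $\max_yg(y)\ge1/q$, the bounds on $c$ follow.

Fix a typical $(t,g)$. Consider the game in which one player chooses $y$ with $g(y)>0$, the other chooses a possible value of $S$, and the payoff is $\mathbb I_{y\in S}$. By (4) its value is $c$. There are only finitely many such games.

The conditional expectation identities can be tested against continuous functions, so they survive weak limits of couplings. The last condition of (1) is equivalent to

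$$\mathbf E\sum_yg'(y)\,|c\,g'(y)-g(y)|=0,$$

which also survives, with $c$ staying in $[1/q,1-1/q]$. Both relations are therefore closed. Finally, $\mathcal E(\Lambda)$ is a projection of a compact set of triples $(\mu_0,\gamma,\mu)$. ∎

### A.2 Proof of Theorem 8

Put $\xi_i:=v_i-\bar v$ for $i\in U$, so that $|\xi_i|\le1$. Let $\pi$ be a permutation of positions that moves only elements of $U$. Replacing $\sigma$ by $\sigma\circ\pi$ preserves the law of the experiment. It sends $\xi_i$ to $\xi_{\pi(i)}$ and $\lambda_{A,i}$ to $\lambda_{\pi(A),\pi(i)}$, because a posterior depends only on the set of revealed sites and their labels.

In particular the $\xi_i$ are exchangeable. They sum to zero, so $\mathbf E\xi_i\xi_j\le0$ for $i\ne j$. Consequently, for nonempty $V\subseteq U$,

$$\mathbf E\Big(\frac1{|V|}\sum_{i\in V}\xi_i\Big)^2\le\frac1{|V|}. \tag{5}$$

Also $\mathbf E\lambda_{A,i}^2\le q$, since $p\ln^2p\le1$ on $[0,1]$.

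**Lemma 11 (Exchange lemma)** *Let $A$ be a set of positions with $|A\cap U|\ge n\ge1$ and $|U\setminus A|>n$. For distinct $i,j\in U\setminus A$,*

$$\big|\mathbf E\,\xi_i(\lambda_{A,i}-\lambda_{A\cup\{j\},i})\big|\le2\sqrt{q/n}.$$

**Proof** Factorising the conditional probability of $(Y_i,Y_j)$ in both orders gives

$$\lambda_{A,i}-\lambda_{A\cup\{j\},i}=\lambda_{A,j}-\lambda_{A\cup\{i\},j}.$$

By symmetry, $\mathbf E\,\xi_{i'}\lambda_{A,j}$ is the same for all $i'\in U\setminus(A\cup\{j\})$. Likewise, $\mathbf E\,\xi_{i'}\lambda_{A\cup\{i\},j}$ is the same for all $i'\in(A\cap U)\cup\{i\}$. Both sets contain $i$ and have at least $n$ elements. Average over $i'$ in each case, and apply the Cauchy–Schwarz inequality and (5). ∎

We also need to compare predictions across a flat stretch. For $p,p'\in\Delta$, the inequality $p(y)(\ln(p'(y)/p(y)))_+\le(p'(y)-p(y))_+$ gives

$$\sum_yp(y)\Big|\ln\frac{p(y)}{p'(y)}\Big|\le\mathrm{KL}(p\|p')+\|p-p'\|_1.$$

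Suppose that $A\subseteq B$, $i\notin B$ and $H_{|A|}-H_{|B|}\le\omega$. By (2) and the inequalities of Pinsker and Jensen,

$$\mathbf E|\lambda_{A,i}-\lambda_{B,i}|\le\omega+\sqrt{2\omega}=:\omega'. \tag{6}$$

The variables $\xi_i$ were defined by crossing the window once. We now cross it a second time with different examples. Let $A_s$ consist of $[m-L]$ and the first $s$ positions of $U$, and take $i=2m$. For $L-k\le s<L+k$, Lemma 11 applies to $A_s$ with $n=L-k$, because $|U\setminus A_s|\ge m-L-2k>L$. Summing over these $2k$ values of $s$ gives

$$\big|\mathbf E\,\xi_i(\lambda_{A_{L-k},i}-\lambda_{A_{L+k},i})\big|\le4k\sqrt{\frac q{L-k}}. \tag{7}$$

The set $A_{L-k}$ has size $m-k$ and contains $[m-L]$. The sets $A_{L+k}$ and $[m+k]$ both have size $m+k$ and lie in $[m+3L]$. By (3) and (6),

$$\mathbf E|\lambda_{A_{L-k},i}-\lambda_{[m-L],i}|\le\omega',\qquad \mathbf E|\lambda_{A_{L+k},i}-\lambda_{[m+k],i}|\le2\omega'.$$

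For $j\in U$ let $u_j:=\lambda_{[m-L],j}-\lambda_{[m+k],j}$. Combining these bounds with (7) and symmetry,

$$\mathbf E\,\frac1{|U|}\sum_{j\in U}\xi_ju_j\le4k\sqrt{\frac q{L-k}}+3\omega'. \tag{8}$$

Finally, $v_j=1/(1+e^{-u_j})$ is an increasing, $\frac14$-Lipschitz function of $u_j$. Hence

$$\frac1{|U|}\sum_{j\in U}\xi_ju_j=\frac1{2|U|^2}\sum_{j,j'\in U}(v_j-v_{j'})(u_j-u_{j'})\ge\frac4{|U|}\sum_{j\in U}(v_j-\bar v)^2.$$

The theorem follows from (3) and (8), since $L=k^3$ and $k\ge\ln m$. ∎

### A.3 Proof of Theorem 9

**Lemma 12 (Concentration at the ends of the window)** *Let $s\in\{m-L,m+k\}$, and let $f_i:\mathcal Y\to[-1,1]$, $i\in U$, be $\mathcal F_{[s]}$-measurable functions. Then*

$$\mathbf E\Big(\frac1{|U|}\sum_{i\in U}\big(f_i(Y_i)-\langle f_i,p_{[s],i}\rangle\big)\Big)^2\le\frac1{|U|}+\sqrt{2\omega}.$$

**Proof** Given $\mathcal F_{[s]}$, the summands are centred and have variance at most one. The conditional covariance of two summands is at most the $\ell_1$ distance between the conditional law of $(Y_i,Y_j)$ and the product of its marginals. The expected Kullback–Leibler divergence between these laws is $H_s-H_{s+1}\le\omega$. Apply the inequalities of Pinsker and Jensen. ∎

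Consider the compact space of laws $\Gamma$ of tuples $(t,g,g',\eta,Y)\in\mathcal T\times\Delta^3\times\mathcal Y$. Choose sequences $\varphi_n(t,g)$ and $\psi_n(t,g,g')$ that are dense in the respective unit balls of continuous functions. Define

$$
\begin{aligned}
\Phi(\Gamma):={}&\sum_{n\ge1}\sum_y2^{-n}\Big(\big|\mathbf E_\Gamma\varphi_n(\mathbb I_{Y=y}-g(y))\big|+\big|\mathbf E_\Gamma\psi_n(\mathbb I_{Y=y}-g'(y))\big|+\big|\mathbf E_\Gamma\psi_n(\mathbb I_{Y=y}-\eta(y))\big|\Big)\\
&+\min_{0\le v\le1}\mathbf E_\Gamma\big|(1-v)g'(Y)-v\,g(Y)\big|.
\end{aligned}
$$

This is a continuous, nonnegative function of $\Gamma$.

Let $\widehat\Gamma$ be the empirical law of $(t_i,g_i,g'_i,\eta_i,Y_i)_{i\in U}$. We claim that $\mathbf E\,\Phi(\widehat\Gamma)\to0$. Lemma 12 handles the first two kinds of term, uniformly in $n$. For the third kind, condition on $\mathcal F_{[m+k]}$ and on all the $\eta_i$. The labels in $U$ are then independent with laws $\eta_i$, so the second moment is at most $1/|U|$. For the last term take $v=\bar v$ and use Theorem 8, since

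$$|(1-\bar v)g'_i(Y_i)-\bar v\,g_i(Y_i)|\le2|v_i-\bar v|.$$

Next suppose that $\Phi(\Gamma)=0$. Then $Y$ has conditional law $g$ given $(t,g)$, and conditional law $g'$ given $(t,g,g')$. Moreover $\mathbf E_\Gamma[\eta\mid t,g,g']=g'$. Thus the first two conditions of (1) hold, and the marginals $\gamma$ and $\mu$ of $(t,g)$ and $(t,\eta)$ satisfy $\gamma\preceq\mu$.

Both $g(Y)$ and $g'(Y)$ are almost surely positive, so the minimising $v$ lies in $(0,1)$. With $c=(1-v)/v$ we obtain $g(y)=c\,g'(y)$ whenever $g'(y)>0$. Summing over these $y$ shows that $c\le1$. If $c=1$, then $g=g'$ almost surely. If $c<1$, then $\gamma\lhd\mu$.

Hence the continuous function

$$\Psi(\Gamma):=\operatorname{dist}\big((\gamma,\mu),\preceq\big)+\min\Big(\mathbf E_\Gamma\|g'-g\|_1,\ \operatorname{dist}\big((\gamma,\mu),\lhd\big)\Big)$$

vanishes wherever $\Phi$ does. By compactness, $\Phi$ is bounded away from zero on each set $\{\Psi\ge\varepsilon\}$ with $\varepsilon>0$. Therefore $\Psi(\widehat\Gamma)\to0$ in probability.

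The sites at the positions in $U$ form a uniformly random subset of size at least $m/2$. By the sampling fact, the $(t,\eta)$-marginal of $\widehat\Gamma$ is within $r_m$ of $\widehat\mu$ with probability at least $1-r_m$. The theorem follows. ∎

### A.4 Proof of Theorem 5

**The game.** Fix $\varepsilon>0$ and inputs $x_1,\dots,x_{2m}$, regarded as distinct sites even if some are equal. Nature assigns a vector in $\Delta$ to each site, subject to $D(\widehat\mu,\Lambda)\le r_m$. Labels and a uniform permutation $\sigma$ are drawn as in Section 5. The algorithm is run on $(x_{\sigma(i)},Y_i)_{i\le m}$ and returns $h$. Its ghost error is

$$\widehat R:=\frac1m\sum_{i>m}l(h(x_{\sigma(i)}),Y_i).$$

The statistician sees $\sigma$ and $Y_1,\dots,Y_m$, and either abstains or announces a multiple $e$ of $\varepsilon$ in $[0,1]$. The statistician loses if

- the announcement satisfies $|e-\widehat R|>3\varepsilon$, or
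- there is an abstention although $D(\widehat\mu,\mathcal E(\Lambda))\ge\varepsilon$.

Let $V_m(\varepsilon)$ be the supremum of the minimax probability of losing, over all input spaces, algorithms, losses and inputs. Games in which Nature has no admissible move are given value zero.

**The value tends to zero.** By the minimax fact, it suffices to consider any sequence of games with finitely supported priors, and to find rules whose probability of losing tends to zero. Each such prior defines a finite problem. Put

$$
\begin{aligned}
\mathcal B&:=\{\gamma\mid\gamma\lhd\mu\text{ for some }\mu\in\Lambda\},\\
\mathcal C&:=\{\gamma\mid\gamma\preceq\mu_0\text{ for some }\mu_0\text{ with }D(\mu_0,\mathcal E(\Lambda))\ge\varepsilon\}.
\end{aligned}
$$

These sets are compact by Lemma 4, and disjoint by the definition of $\mathcal E(\Lambda)$. Choose $\beta>0$ such that their distance exceeds $2\beta$.

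Our rule abstains if $D(\widehat\gamma,\mathcal B)\le\beta$. Otherwise it announces

$$\frac1{|U|}\sum_{i\in U}\langle f_i,g_i\rangle,\qquad f_i:=l(h(x_{\sigma(i)}),\cdot),$$

rounded down to a multiple of $\varepsilon$. The rule uses only the prior and the observations.

By compactness and the closedness of the two relations, there is an $\alpha\in(0,\varepsilon)$, independent of $m$, such that

$$d_{\preceq}\le\alpha\ \text{ and }\ D(\widehat\mu,\mathcal E(\Lambda))\ge\varepsilon\quad\Longrightarrow\quad D(\widehat\gamma,\mathcal C)\le\beta, \tag{9}$$

$$d_{\lhd}\le\alpha\ \text{ and }\ D(\widehat\mu,\Lambda)\le\alpha\quad\Longrightarrow\quad D(\widehat\gamma,\mathcal B)\le\beta. \tag{10}$$

Indeed, counterexamples with $\alpha\to0$ would have a limit point contradicting the definition of $\mathcal C$ or of $\mathcal B$.

Take $m$ so large that $r_m\le\alpha$. By Theorem 9, with probability tending to one, $d_{\preceq}\le\alpha$ and $\min(J,d_{\lhd})\le\alpha$. On this event (9) excludes a losing abstention. If the rule does not abstain, then (10) gives $d_{\lhd}>\alpha$, and hence $J\le\varepsilon$. The announcement is then within $2\varepsilon$ of

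$$\frac1{|U|}\sum_{i\in U}\langle f_i,g'_i\rangle.$$

The functions $f_i$ are $\mathcal F_{[m+k]}$-measurable, and $U$ omits only $k\le m^{1/3}$ ghost positions. By Lemma 12, the difference between this average and $\widehat R$ tends to zero in probability. Thus $V_m(\varepsilon)\to0$.

**From the game to iid samples.** For fixed $m$ and $l$, the game is determined by the attributes of the sites and by the table of the algorithm's predictions for every permutation and labelling. There are finitely many such tables. Fix an optimal strategy for each, which makes the following procedure measurable.

Given the data, draw a uniform permutation $\sigma$ and set $x_{\sigma(i)}:=X_i$. Play the optimal strategy for these sites. Return $[0,1]$ if it abstains, and $[e-4\varepsilon,e+4\varepsilon]$ otherwise.

For the analysis, supply the ghost inputs with their unobserved labels. The labelled sites are iid from $P$ and independent of $\sigma$. Conditionally on $x_1,\dots,x_{2m}$, we are therefore playing against the assignment $(\eta(x_1),\dots,\eta(x_{2m}))$. With probability at least $1-r_m$, its empirical profile is within $r_m$ of $\mu_P$, and it is then admissible.

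Given the training sample, $\widehat R$ is an average of $m$ independent losses with mean $G$. Chebyshev's inequality gives

$$\mathbf P(G\notin I)\le V_m(\varepsilon)+r_m+\frac1{4m\varepsilon^2}.$$

If $r_m\le\varepsilon$ and $D(\mu_P,\mathcal E(\Lambda))\ge2\varepsilon$, the length of $I$ exceeds $8\varepsilon$ with probability at most $V_m(\varepsilon)+r_m$. Letting $\varepsilon$ tend to zero sufficiently slowly with $m$ proves the theorem. ∎

### A.5 Proof of Theorem 6

Choose $\gamma\preceq\mu_0$ and $\mu\in\Lambda$ with $\gamma\lhd\mu$, and fix the two couplings and the constant $c$. We extend the random hypothesis example of Section 3 to this sieve.

**The distributions.** An input is a tuple

$$x=(t,g,(g'_\theta)_{\theta\ge1},j,s)\in\mathcal T\times\Delta\times\Delta^{\mathbb N}\times\mathbb N\times[0,1).$$

This space is Borel isomorphic to $\mathcal T\times[0,1]$ by a map that preserves $t$. Draw $(t,g)\sim\gamma$, and draw the $g'_\theta$ independently from the conditional law of $g'$ given $(t,g)$. Independently, draw $j$ uniformly from $[10m^2]$ and $s$ uniformly from $[0,1)$. All our distributions have this input law.

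Choose measurable maps $F$ and $F_0$ such that, for $\tau$ uniform on $[0,1)$, the variables $F(t,g,g',\tau)$ and $F_0(t,g,\tau)$ have the conditional laws of $\eta$ in the sieve and in the coarsening respectively. For $w\in[0,1)^{10m^2}$ let $\tau_w(x):=s+w_j\bmod1$. Define $P_{\theta,w}$ and $P_{0,w}$ by the conditional label probabilities

$$\eta_{\theta,w}(x):=F(t,g,g'_\theta,\tau_w(x)),\qquad\eta_{0,w}(x):=F_0(t,g,\tau_w(x)).$$

For each $w$, the variable $\tau_w$ is uniform and independent of $(t,g,(g'_\theta)_\theta)$. The profiles are therefore exactly $\mu$ and $\mu_0$.

**The algorithm.** Let $M:=\lceil c^{-m}/2\rceil$. Say that $\theta\in[M]$ *survives* if $g'_\theta$ gives positive probability to the observed label at every training example. The algorithm chooses the least survivor, or $\theta=1$ if there is none. It returns the hypothesis $h_\theta$ that predicts the label of largest $g$-probability outside the support of $g'_\theta$. Ties, and inputs with no such label, are handled by a fixed rule.

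Under $P_{\theta,w}$ the error of $h_\theta$ is $1$. Under $P_{0,w}$, by (4), every $h_\theta$ is correct with probability at least $(1-c)/q\ge q^{-2}$. Hence

$$G\le1-q^{-2}\qquad\text{under every }P_{0,w}. \tag{11}$$

**The comparison.** Let $Q_\theta$ and $Q_0$ be the laws of everything the bound sees, including its random seed, averaged over a uniform $w$. Suppose that the training inputs have distinct indices $j$. Given the inputs, their values of $\tau_w$ are then independent and uniform. The labels are thus independent, with laws $g'_\theta$ under $Q_\theta$ and laws $g$ under $Q_0$.

Let $E_\theta$ be the event that the indices are distinct and that $\theta$ is the only survivor. These events are disjoint. By (1), for every event $B$,

$$Q_0(E_\theta\cap B)=c^m\,Q_\theta(E_\theta\cap B).$$

By (4), each other candidate survives with probability $c^m$ under $Q_\theta$. Hence

$$Q_\theta(E_\theta)\ge1-\tfrac1{20}-(M-1)c^m\ge\tfrac9{20}.$$

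On $E_\theta$ we have $G=1$ under $P_{\theta,w}$. Validity at level $1/4$ therefore gives $Q_\theta(E_\theta\cap\{b\ge1\})\ge1/5$. Summing over $\theta$,

$$Q_0(b\ge1)\ge\frac{Mc^m}5\ge\frac1{10}.$$

So for some $w$ the event $\{b\ge1\}$ has probability at least $1/10$ under $P_{0,w}$. Together with (11), this proves the inequality. The input law was the same throughout, so revealing it changes nothing. ∎
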